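# Gradient Descent Can Maximize the Margin Without Converging: A Sharp Learning Rate Threshold for Homogeneous Neural Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we determine how far the learning rate condition of Lyu and Li (2020) for homogeneous neural networks can be relaxed. The answer is governed by the relative learning rate $\alpha_t$, which measures the step length against the parameter norm. We exhibit a linear convolutional network with eight parameters and three training points on which full-batch gradient descent lowers the loss at every step and approaches the globally maximal margin, yet rotates forever along a circle of classifiers. This happens for every slowly decaying schedule with $\sum_t\alpha_t^2=\infty$, including $\alpha_t\propto 1/\sqrt t$, and about 71% of Gaussian test inputs change their predicted label infinitely often. Conversely, for square-summable schedules we prove that a new smoothed margin is monotone, that all limit directions are KKT points, and that the direction converges for smooth semialgebraic networks on generic data. Together, these results replace the exponent $3-2/L$ in Lyu and Li's condition by $1-2/L$, and identify the doubly logarithmic factor at which convergence is lost.

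## 1 Introduction

A basic question in deep learning is which of the many classifiers that fit the data is selected by gradient descent. The question presumes that one classifier is selected. This is true for linear logistic regression on separable data, where the direction of the weights converges to the max-margin direction (Soudry et al., 2018). It remains true, with much faster convergence, if the learning rate is raised to order $1/(\sqrt t\,\mathcal L)$, where $\mathcal L$ is the current training loss (Nacson et al., 2019).

Lyu and Li (2020) extended the theory to *homogeneous* networks, those with $\Phi(c\theta;X)=c^L\Phi(\theta;X)$ for all $c>0$. Once the data are fitted, a smoothed normalized margin increases, and every limit point of $\theta/\|\theta\|$ is a KKT direction of the max-margin problem. For gradient descent, their condition (S5) requires

$$\eta_t=O\left(\frac{1}{\mathcal L\,(\log\frac1{\mathcal L})^{3-2/L}}\right).$$

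In their experiments they use a heuristic loss-based scheduler, which takes steps as large as it can while the loss still decreases.

Their theorem speaks of limit points because of a "Mexican hat" example, a smooth homogeneous function whose gradient flow circles forever. That function is not computed by a usual network, and Ji and Telgarsky (2020) proved that gradient flow on usual networks does converge in direction. It is thus natural to ask how large a loss-based learning rate may be, and whether a real network can behave like the Mexican hat.

### 1.1 Main Results

We work in the setting of Lyu and Li's main theorems for gradient descent: a smooth homogeneous model and the exponential loss. We measure the learning rate $\eta_t$ by the **relative learning rate**

$$\alpha_t:=\eta_t\,\mathcal L(\theta_t)\,\|\theta_t\|^{L-2}.$$

One step moves $\theta_t$ by $O(\alpha_t\|\theta_t\|)$.

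**Our Contribution.** We answer two questions.

First, *can a real network maximize the margin without converging?* It can. In our example the parameters approach a circle of global margin maximizers and advance along it by an angle $\Theta(\alpha_t^2)$ per step, always in the same sense. The data are mirror symmetric and the algorithm is deterministic; the sense of rotation is chosen by the initialization. The behavior has probability close to one under a large Gaussian initialization.

Second, *is this the first thing that goes wrong as the learning rate grows?* For generic data, it is. Below the threshold set by the example, we prove margin monotonicity, the KKT property and directional convergence. Most of this range lies far above the inverse smoothness of the loss, where the descent lemma is unavailable.

The table summarizes the results for learning rates of the form $\eta_t\asymp\alpha_t\big/\big(\mathcal L(\log\frac1{\mathcal L})^{1-2/L}\big)$.

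| Order of $\alpha_t$ | What happens |
|---|---|
| $(\log\frac1{\mathcal L})^{-2}$ | monotone smoothed margin, KKT limit points (Lyu and Li) |
| $(\log\log\frac1{\mathcal L})^{-c}$, $c>1$ | the same; semialgebraic models converge in direction on generic data, and on all data if $c>2$ |
| $(\log\log\frac1{\mathcal L})^{-c}$, $0<c\le1$ | the direction and the classifier can rotate forever |
| constant | it can happen that no limit point is KKT |

As a by-product we obtain much faster rates. Under (S5), $\log\frac1{\mathcal L}=O(\sqrt t)$. Our guarantees allow $\log\log\frac1{\mathcal L}=\Theta(t^{b})$ for every $0<b<1/2$, and the example loses convergence at $b=1/2$.

## 2 Related Work

**Implicit Bias in Homogeneous Networks.** Directional convergence is a hypothesis in several analyses, from Gunasekar et al. (2018) on linear convolutional networks to Gronich and Vardi (2026) on Adam and Muon. Ji and Telgarsky (2020) proved it for gradient flow on definable models. Cai et al. (2025) extended it to nearly homogeneous models and to gradient descent with a constant learning rate. Vardi et al. (2022) showed that the limit need not be a local maximizer of the margin. In our example, by contrast, every limit point is a global maximizer and there is no limit.

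**Comparison with Schechtman and Schreuder (2025).** These authors view the normalized iterates as a subgradient method for the margin, and we adopt this view. They allow non-smooth models and stochastic gradients. They use a constant $\eta$, assume that the normalized margin stays bounded away from zero, and characterize the limit points. We treat smooth models with much larger learning rates, prove that the margin stays positive, and decide when the limit exists.

**Convergence of Subgradient Methods.** The use of the Moreau envelope as a potential is due to Davis and Drusvyatskiy (2019). Łojasiewicz arguments with errors appear in Huang and Takáč (2001) and Tadić (2015). Lai and Song (2025) proved convergence of bounded subgradient sequences for general Lipschitz semialgebraic functions, with steps of order $1/t$. Our functions are more special, being minima of smooth ones, and we reach all monotone square-summable steps under a generic condition. The norm in Lemma C.2 is of the kind used for polyhedral Skorokhod problems (Dupuis and Ishii, 1991).

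**Other Works on Non-convergence.** Ríos-Zertuche (2022) built Lipschitz functions around prescribed non-convergent subgradient sequences. Li et al. (2022) showed that a suitably designed gradient noise can drive SGD around a manifold of minimizers. Our example is quadratic in the parameters and has no noise. Its mechanism is the geometric phase of Pancharatnam (1956) and Berry (1984).

## 3 Preliminaries

**Basic Notations.** Norms are Euclidean. We write $\rho=\|\theta\|$, $\hat\theta=\theta/\rho$ and $S_t=\sum_{k<t}\alpha_k$. A *limit direction* is a limit point of $(\hat\theta_t)$.

**Binary Classification.** For data $(X_n,y_n)$, $n\in[N]$, let $q_n(\theta)=y_n\Phi(\theta;X_n)$, $\mathcal L=\sum_ne^{-q_n}$ and $f_n=q_n/\rho^L$. The normalized margin is $\bar\gamma=\min_nf_n$. Lyu and Li's smoothed margin is $\tilde\gamma=\rho^{-L}\log\frac1{\mathcal L}$.

**Non-smooth Analysis.** A sample is *active* at $x$ if $f_n(x)=\bar\gamma(x)$. The Clarke subdifferential $\partial\bar\gamma(x)$ is the convex hull of the gradients $\nabla f_n(x)$ of the active samples. A unit vector $x$ is a *KKT direction* if a positive multiple of it is a KKT point of

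$$\min\ \tfrac12\|\theta\|^2\quad\text{s.t.}\quad q_n(\theta)\ge1\quad\forall n\in[N].$$

On the unit sphere, $\nabla f_n(x)=\nabla q_n(x)-Lq_n(x)x$. Hence $x$ is a KKT direction if and only if $\bar\gamma(x)>0$ and $0\in\partial\bar\gamma(x)$.

**Gradient Descent.** With weights $p_n=e^{-q_n(\theta_t)}/\mathcal L(\theta_t)$, the update $\theta_{t+1}=\theta_t-\eta_t\nabla\mathcal L(\theta_t)$ reads

$$\theta_{t+1}=\rho_t\Big(\hat\theta_t+\alpha_t\sum_np_n\nabla q_n(\hat\theta_t)\Big).\tag{1}$$

## 4 Gradient Descent with Large Learning Rates on Homogeneous Models

### 4.1 Assumptions

The positive results keep three of Lyu and Li's assumptions and weaken their (S5). The loss is exponential throughout.

- **(S1).** (Smoothness). Each $q_n$ is $\mathcal C^2$ on $\mathbb R^d\setminus\{0\}$.
- **(A2).** (Homogeneity). Each $q_n$ is positively homogeneous of order $L>0$.
- **(A4).** (Separability). $\mathcal L(\theta_{t_0})<1$ for some $t_0$.
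- **(S5′).** (Learning rate). $S_t\to\infty$, and $0<\alpha_t\le\mu(\log\rho_t)$ for $t\ge t_0$, where $\mu:\mathbb R\to(0,\infty)$ is non-increasing. Moreover $\lambda(\rho_{t_0})\le\lambda_*$, where
$$\lambda(\rho):=\Big(\int_{\log\rho-1}^\infty\mu(s)\,ds\Big)^{1/2}.$$

The constant $\lambda_*>0$ depends only on the model, the data and $\tilde\gamma(\theta_{t_0})$; see Appendix B. Up to a constant factor, (S5) is the case $\mu(s)=e^{-2Ls}$. In contrast, (S5′) admits a small multiple of any non-increasing $\mu$ that is integrable at $+\infty$.

The example uses a prescribed, slowly varying schedule.

- **(T5).** $\frac1{10}\ge\alpha_0\ge\alpha_1\ge\dots>0$ and $1/\alpha_{t+1}-1/\alpha_t\to0$.

This covers $\alpha_t=\frac1{10}(t+1)^{-p}$ for all $0\le p<1$.

### 4.2 Main Theorem: A Network That Rotates Forever

Consider the network

$$\Phi(u,v;X)=u^\top Xv,\qquad u,v\in\mathbb R^4,\quad X\in\mathbb R^{4\times4}.$$

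It applies one linear filter $v$ to the four rows of $X$ and combines the responses with weights $u$. It has order $L=2$.

Identify $\mathbb R^4$ with $\mathbb C^2$, and let $\omega=e^{2\pi i/3}$ and $0<\kappa\le\frac1{10}$. The three inputs $X_n$ are the real forms of the Hermitian matrices

$$H_n=\begin{pmatrix}2&\kappa\bar\omega^n\\ \kappa\omega^n&1\end{pmatrix},\qquad n=0,1,2.$$

All labels are $+1$. Negating an input together with its label gives an equivalent dataset with two classes.

The maximal normalized margin is $1$. It is attained exactly on the circle of directions

$$\theta^*(\varphi):\quad u=v=(e^{i\varphi},0)/\sqrt2.$$

**Theorem 4.1.** *Assume (T5). There is a set $\Omega\subset\mathbb R^8$ of standard Gaussian measure at least $1-4\kappa^2$ with the following property. For every $\theta^\circ\in\Omega$ and all sufficiently large $\sigma$, gradient descent from $\sigma\theta^\circ$ with $\eta_t=\alpha_t/\mathcal L(\theta_t)$ satisfies:*

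1. *The loss decreases at every step, and $\log\log\frac1{\mathcal L(\theta_t)}=\Theta(S_t)\to\infty$.*
2. *If $\alpha_t\to0$, then $\bar\gamma(\theta_t)\to1$ and $\hat\theta_t-\theta^*(\varphi_t)\to0$, where*
$$\varphi_{t+1}-\varphi_t=\pm\Big(\frac{\kappa^2}{2\sqrt3}+o(1)\Big)\alpha_t^2$$
*with a sign independent of $t$. Thus the direction converges if and only if $\sum_t\alpha_t^2<\infty$.*
3. *If $\alpha_t\to0$ and $\sum_t\alpha_t^2=\infty$, every point of the circle is a limit direction. A test input with i.i.d. standard Gaussian entries changes its predicted label infinitely often with probability $1/\sqrt2$.*
4. *If $\alpha_t\not\to0$, no limit direction is a KKT direction.*

In particular, for $\theta_0\sim\mathcal N(0,\sigma^2I)$ the conclusions hold with probability at least $1-4\kappa^2-o(1)$ as $\sigma\to\infty$. By item 1, every step passes the acceptance test of Lyu and Li's scheduler, which asks only that the loss decrease.

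### 4.3 Main Theorem: Convergence Below the Threshold

We smooth $\tilde\gamma$ once more, this time over directions. With a constant $K$ given in Appendix B, let

$$\hat\gamma(\theta):=\sup_{w\ne0}\Big\{\tilde\gamma\Big(\frac{\rho w}{\|w\|}\Big)-\frac{\|w-\hat\theta\|^2}{2\lambda(\rho)}\Big\}-K\lambda(\rho).$$

**Theorem 4.2.** *Under (S1), (A2), (A4) and (S5′):*

1. *$\hat\gamma(\theta_t)$ is positive and non-decreasing for $t\ge t_0$. Also, $0\le\bar\gamma-\hat\gamma\le K\lambda(\rho)+\rho^{-L}\log N$ whenever $\rho\ge\rho_{t_0}$.*
2. *$\log\rho_t=\Theta(S_t)$ and $\log\frac1{\mathcal L(\theta_t)}=\Theta(\rho_t^L)$.*
3. *Every limit direction is a KKT direction.*

For convergence we must exclude the Mexican hat, so we assume that the $q_n$ are semialgebraic. This includes networks with piecewise polynomial activations. We say that the *linear independence constraint qualification* (LICQ) holds at $x$ if the gradients $\nabla q_n(x)$ of the active samples are linearly independent.

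**Theorem 4.3.** *Assume in addition that the $q_n$ are semialgebraic. Then $\hat\theta_t$ converges if either (a) LICQ holds at every limit direction, or (b) $\int_0^\infty\sqrt{\mu(s)}\,ds<\infty$.*

**Corollary 4.4.** *Assume (S1), (A2) and (A4), with semialgebraic $q_n$. Let $\alpha_t>0$ be non-increasing, with $\sum_t\alpha_t=\infty$ and $\sum_{t\ge t_0}\alpha_t^2$ sufficiently small. Then $\hat\theta_t$ converges to a KKT direction if LICQ holds at every limit direction, or if $\sum_t\alpha_t^{3/2}<\infty$.*

LICQ holds on the circle of Theorem 4.1. So under LICQ and (T5), square-summability is the exact threshold for directional convergence.

For $\alpha_t\asymp t^{-p}$ with $0<p<1$, we have $\alpha_t\asymp S_t^{-p/(1-p)}$ and $S_t\asymp\log\log\frac1{\mathcal L}$. This gives the table in Section 1.1, with $c=p/(1-p)$.

### 4.4 Other Main Results

**Generic Data.** For a bias-free network with homogeneous activations, rescaling an input rescales $q_n$. An arbitrarily small random rescaling therefore ensures hypothesis (a).

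**Proposition 4.5.** *Let the $q_n$ be semialgebraic and satisfy (S1) and (A2). For almost every $c\in(0,\infty)^N$, the margins $c_nq_n$ satisfy LICQ at every direction of positive margin.*

**Deeper Networks.** The obstruction is present at every depth.

**Proposition 4.6.** *Let $L\ge3$ be an integer, and let $(\alpha_t)$ satisfy (T5) and $\sum_t\alpha_t^2=\infty$. On the same data, the network $c_1\cdots c_{L-2}\,u^\top Xv$ has a gradient descent trajectory with relative learning rate $\Theta(\alpha_t)$ whose loss tends to zero. If $\alpha_t\to0$, its direction does not converge. If $\alpha_t\not\to0$, none of its limit directions is KKT.*

## 5 Proof Sketch: Rotation and Its Absence

This section explains the ideas and proves the key lemma. Complete proofs are in the appendices.

In the example, $u$ and $v$ align with a common vector $\psi\in\mathbb C^2$. The ratio $z=\psi_2/\psi_1$ measures the displacement from the optimal circle, and $\arg\psi_1$ is the position along it. When the loss is tiny, almost all the weight lies on the worst sample, the one that minimizes $\operatorname{Re}(\bar\omega^nz)$. A step on this sample is close to an affine map $T_n(z)=az+b\omega^n$, with $a\approx1-\alpha_t$ and $b\approx\kappa\alpha_t$.

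The resulting map is discontinuous, but it is a contraction modulo symmetry. Let $\Gamma$ be the group of order six generated by $z\mapsto\omega z$ and $z\mapsto\bar z$. Its three mirror lines cut $\mathbb C$ into six closed chambers of angle $60^\circ$. Let $\Sigma_n$ be the set where $n$ minimizes $\operatorname{Re}(\bar\omega^nz)$. It is the union of the two chambers containing $-\omega^n$.

**Lemma 5.1.** *Let $0<a<1$, $b>0$, $\zeta=b/(\omega-a)$ and $E=\Gamma\zeta$. If $z$ lies in the chamber of $U\zeta$, where $U\in\Gamma$, and $\omega^n=U(1)$, then*

$$|T_n(z)-U(\omega\zeta)|=a|z-U\zeta|=a\operatorname{dist}(z,E).$$

*Consequently, for all $z$ and $n$,*

$$\operatorname{dist}(T_n(z),E)\le a\operatorname{dist}(z,E)+2\operatorname{dist}(z,\Sigma_n).$$

*Proof.* The argument of $\zeta$ lies in $(210^\circ,240^\circ)$. So $\zeta\in\Sigma_0$, and the chamber of $U\zeta$ lies in $\Sigma_n$. Since $T_0(\zeta)=\omega\zeta$ and $T_n\circ U=U\circ T_0$, the first equality holds.

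If a mirror separates $z$ from a point of $E$, reflecting that point brings it closer to $z$. Hence the point of $E$ in the chamber of $z$ is a nearest one, which is the second equality.

For the last claim, apply these equalities to the point of $\Sigma_n$ nearest to $z$. ∎

Thus $z_t$ settles on a small equilateral triangle, which it traverses in a fixed sense. Each step multiplies $\psi_1$ by about $1+2\alpha_t+\kappa\alpha_t\bar\omega^nz_t$. On the triangle, $\bar\omega^nz_t$ has an imaginary part of order $\kappa\alpha_t$ and of fixed sign. This produces the rotation of order $\alpha_t^2$.

For the converse, we compare gradient descent with the exact ascent flow of $\bar\gamma$ over stretches on which $S_t$ grows by about one. The usual comparison gives an error $O(\sqrt{\alpha_t})$. Under LICQ, a suitable non-Euclidean norm improves this to $O(\alpha_t)$, which is the size of the drift in the example. A Łojasiewicz inequality then shows that summable monotone errors cannot prevent convergence.

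## 6 Discussion and Future Directions

We have shown that the margin theory of homogeneous networks extends far beyond the stable range of learning rates, and that convergence of the classifier ends at square-summable relative steps. Several questions remain.

- Is square-summability sufficient without LICQ? For degenerate data, our results leave open the schedules $\alpha_t\asymp t^{-p}$ with $1/2<p\le2/3$.
- Does the rotation have high probability at every initialization scale? Our proof uses a large scale to avoid steps on which two samples share the weight.
- What is the threshold for ReLU networks? Our positive results use the smoothness of each $q_n$.

## A The Rotating Network

In this section we prove Theorem 4.1.

### A.1 Coordinates

Let $\psi=(u+v)/2$ and $\chi=(u-v)/2$. Then $\rho^2=2\|\psi\|^2+2\|\chi\|^2$ and $q_n=\psi^*H_n\psi-\chi^*H_n\chi$. Averaging over $n$ gives

$$\min_nq_n\le2|\psi_1|^2+|\psi_2|^2\le\rho^2.$$

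Equality holds throughout exactly when $\psi_2=0$ and $\chi=0$, which identifies the optimal circle. There, $\nabla_uq_n=e^{i\varphi}(2,\kappa\omega^n)/\sqrt2$. These three vectors are linearly independent over $\mathbb R$, so LICQ holds.

Write primes for the next iterate and $\alpha$ for $\alpha_t$. Put $H=\sum_np_nH_n$ and $m=\sum_np_n\omega^n$, so $|m|\le1$. The update is

$$\psi'=(I+\alpha H)\psi,\qquad\chi'=(I-\alpha H)\chi.\tag{2}$$

In terms of $z=\psi_2/\psi_1$,

$$\psi_1'=(1+2\alpha+\kappa\alpha\bar mz)\psi_1,\qquad z'=\frac{(1+\alpha)z+\kappa\alpha m}{1+2\alpha+\kappa\alpha\bar mz},\tag{3}$$

$$q_n=|\psi_1|^2\big(2+|z|^2+2\kappa\operatorname{Re}(\bar\omega^nz)\big)-\chi^*H_n\chi.\tag{4}$$

Let $\nu_t=1/\alpha_{t+1}-1/\alpha_t$. By (T5), $1/\alpha_t=o(t)$, so $S_t\to\infty$. Also $\alpha_t/\alpha_{t+1}=1+\nu_t\alpha_t$, so $\log(1/\alpha_t)=o(S_t)$. Hence

$$e^{-S_t}=o(\alpha_t^2).\tag{5}$$

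### A.2 Key Lemmas

Both lemmas hold for (2) with an arbitrary probability vector $p$ at each step.

**Lemma A.1.** *Suppose $\psi_{1,0}\ne0$ and $|z_0|\le1/(2\kappa)$. Then:*

1. *Every $q_n$ increases at each step, and $\log q_n=\Theta(S_t)$.*
2. *$\|\chi_t\|\le\|\chi_0\|$ and $|\psi_{1,t}|\ge e^{S_t}|\psi_{1,0}|$.*
3. *$|z_t|\le3\kappa$ after a time that depends only on $\kappa$ and the schedule.*

*Proof.* The matrices $H$ and $H_n$ are within $\kappa$ of $\operatorname{diag}(2,1)$ in operator norm. So their eigenvalues lie in $[0.9,2.1]$, and

$$\operatorname{Re}(y^*H_nHy)\ge(1-4\kappa-\kappa^2)\|y\|^2\ge0.59\|y\|^2\quad\text{for all }y\in\mathbb C^2.$$

Expanding (2) gives

$$q_n'-q_n\ge\alpha\,(1.18-2.1^3\alpha)\,(\|\psi\|^2+\|\chi\|^2)>0.$$

Moreover, $\|\chi\|$ does not increase, and $\|\psi\|$ grows by a factor in $[1+0.9\alpha,1+2.1\alpha]$. This proves item 1.

If $|z|\le1/(2\kappa)$, the denominator in (3) has modulus at least $1+\frac32\alpha\ge e^\alpha$. Therefore $|\psi_1'|\ge e^\alpha|\psi_1|$ and

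$$|z'|-2\kappa\le\frac{1+\alpha}{1+\frac32\alpha}\,(|z|-2\kappa).$$

The bound $|z|\le1/(2\kappa)$ is preserved, and items 2 and 3 follow by induction. ∎

Apply Lemma 5.1 at time $t$ with $a=\frac{1+\alpha_t}{1+2\alpha_t}$ and $b=\frac{\kappa\alpha_t}{1+2\alpha_t}$. This gives $E_t=\Gamma\zeta_t$, where

$$\zeta_t=\frac{\kappa\alpha_t}{-(\frac32+2\alpha_t)+i\frac{\sqrt3}2(1+2\alpha_t)}.\tag{6}$$

For $\alpha_t\le\frac1{10}$, the denominator has modulus in $[\sqrt3,2]$ and argument in $[148^\circ,150^\circ]$. So $E_t$ is at distance at least $\frac12\kappa\alpha_t\sin28^\circ>0.23\kappa\alpha_t$ from the mirrors. Differentiating (6) with respect to $\alpha_t$ gives $|\zeta_{t+1}-\zeta_t|\le\kappa(\alpha_t-\alpha_{t+1})$.

Let $R_t=\operatorname{dist}(z_t,E_t)/(\kappa\alpha_t)$.

**Lemma A.2.** *If $|z_t|\le3\kappa$ and $\nu_t\le\frac14$, then for every $n$,*

$$R_{t+1}\le\Big(1-\frac{\alpha_t}2\Big)R_t+\alpha_t(4\kappa^2\alpha_t+\nu_t)+\frac{4\operatorname{dist}(z_t,\Sigma_n)}{\kappa\alpha_t}+2|m_t-\omega^n|.\tag{7}$$

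*If $z_t$ lies in the chamber of $U\zeta_t$ and $\omega^n=U(1)$, the right side also bounds $|z_{t+1}-U(\omega\zeta_{t+1})|/(\kappa\alpha_{t+1})$.*

*Proof.* Let $d=\operatorname{dist}(z,E_t)$. Using both $|z|\le d+\kappa\alpha$ and $|z|\le3\kappa$,

$$|z|(|z|+\kappa\alpha)\le3\kappa d+2\kappa\alpha(d+\kappa\alpha)\le4\kappa d+2\kappa^2\alpha^2.$$

By (3),

$$|z'-T_n(z)|\le\kappa\alpha|m-\omega^n|+\kappa\alpha|z|(|z|+\kappa\alpha).$$

Since $a+4\kappa^2\alpha\le1-\frac34\alpha$, Lemma 5.1 bounds $\operatorname{dist}(z',E_{t+1})$ by

$$(1-\tfrac34\alpha)d+2\kappa^3\alpha^3+\kappa(\alpha_t-\alpha_{t+1})+2\operatorname{dist}(z,\Sigma_n)+\kappa\alpha|m-\omega^n|.$$

Divide by $\kappa\alpha_{t+1}$ and use $\alpha_t/\alpha_{t+1}=1+\nu_t\alpha_t\le1+\alpha_t/4$. This gives (7). The second claim follows in the same way from the equalities in Lemma 5.1. ∎

### A.3 Proof for Theorem 4.1

Define the *greedy orbit* of $\theta^\circ$ by (2), with all weight on a sample of smallest margin. Let $\Omega$ consist of those $\theta^\circ$ with $\psi^\circ_1\neq0$ and $|z^\circ|\le1/(2\kappa)$ whose greedy orbit never has two equal margins.

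For each finite sequence of samples, the iterate is an invertible linear image of $\theta^\circ$. Each difference $q_n-q_{n'}$ is a nonzero quadratic form. So ties occur only on a null set. For Gaussian $\theta^\circ$, the variables $|\psi^\circ_1|^2$ and $|\psi^\circ_2|^2$ are i.i.d. exponential, which gives $\Pr(|z^\circ|>r)=1/(1+r^2)$. Thus $\Omega$ has measure at least $1-4\kappa^2$.

Fix $\theta^\circ\in\Omega$. Item 1 follows from Lemma A.1.

**The Cycle Is a Trap.** Consider gradient descent from $\sigma\theta^\circ$ with any $\sigma\ge1$, and suppose $R_t\le\frac1{10}$. Then $z_t$ is at distance at least $\kappa\alpha_t/8$ from the mirrors. Let $z_t\in\Sigma_n$.

For $n'\ne n$, the difference $\operatorname{Re}(\bar\omega^{n'}z_t)-\operatorname{Re}(\bar\omega^nz_t)$ is $\sqrt3$ times the distance from $z_t$ to one of the mirrors. Also $\|H_n-H_{n'}\|=\sqrt3\kappa$. By (4) and Lemma A.1,

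$$q_{n'}-q_n\ge\sigma^2\big(0.4\,\kappa^2\alpha_te^{2S_t}|\psi_1^\circ|^2-\|\chi^\circ\|^2\big).$$

By (5), this is at least $S_t$ for large $t$, uniformly in $\sigma\ge1$. Hence $|m_t-\omega^n|\le4e^{-S_t}=o(\alpha_t)$, and (7) becomes

$$R_{t+1}\le(1-\alpha_t/2)R_t+\alpha_t\big(4\kappa^2\alpha_t+o(1)\big).\tag{8}$$

Since $4\kappa^2\alpha_t\le0.004$, there is a time $T_1$, independent of $\sigma$, after which the condition $R_t\le\frac1{10}$ is preserved.

**The Trap Is Entered.** Along the greedy orbit, $m_t=\omega^n$ for the chosen sample $n$. By (4), $\operatorname{Re}(\bar\omega^nz_t)$ exceeds its minimum over the samples by at most $h_t:=\|\chi_t\|^2/|\psi_{1,t}|^2$. Therefore $z_t-h_t\omega^n\in\Sigma_n$, and

$$\operatorname{dist}(z_t,\Sigma_n)\le h_t=o(\alpha_t^2)$$

by Lemma A.1 and (5). So (8) holds for the greedy orbit at all large $t$, whatever the value of $R_t$. It follows that $R_T<\frac1{10}$ for some $T\ge T_1$.

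The greedy orbit has no ties, and margins scale with $\sigma^2$. By induction on $t\le T$, the rescaled gradient descent iterate $\theta_t/\sigma$ tends to the greedy iterate as $\sigma\to\infty$. Thus for all large $\sigma$, gradient descent has $R_T<\frac1{10}$ and stays in the trap.

**The Rotation.** For $t\ge T$, let $U_t\zeta_t$ be the point of $E_t$ nearest to $z_t$. The second claim of Lemma A.2 gives $U_{t+1}(\cdot)=U_t(\omega\,\cdot)$. So the $U_t$ are either all rotations or all reflections. With $\omega^n=U_t(1)$, the product $\bar\omega^nU_t\zeta_t$ equals $\zeta_t$ in the first case and $\bar\zeta_t$ in the second.

Suppose $\alpha_t\to0$. Then (8) gives $R_t\to0$, and (6) yields

$$\bar m_tz_t=\kappa\alpha_t\Big(-\frac12\pm\frac{i}{2\sqrt3}+o(1)\Big)$$

with a fixed sign. Let $\varphi_t$ be the argument of $\psi_{1,t}$, lifted to $\mathbb R$ with increments in $(-\pi,\pi]$. The first formula in (3) gives the stated increments. Since $z_t\to0$ and $\|\chi_t\|/\|\psi_t\|\to0$, we have $\hat\theta_t-\theta^*(\varphi_t)\to0$. This proves item 2.

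If also $\sum_t\alpha_t^2=\infty$, then $\varphi_t\to\pm\infty$ with vanishing increments, so the whole circle is visited in the limit. For a Gaussian test input $X$,

$$4\Phi(\theta^*(\varphi);X)=A_0+A_1\cos2\varphi+A_2\sin2\varphi,$$

where $A_0=X_{11}+X_{22}$, $A_1=X_{11}-X_{22}$ and $A_2=X_{12}+X_{21}$ are i.i.d. Gaussians. Up to a null event, the label changes infinitely often exactly when $A_0^2<A_1^2+A_2^2$. A coordinate of a uniform point on the 2-sphere is uniform on $[-1,1]$, so this event has probability $1/\sqrt2$. This proves item 3.

**Non-vanishing Steps.** Suppose $\alpha_t\not\to0$. At any limit direction, $\chi=0$ and $z$ lies off the mirrors. So exactly one sample $n$ is active, and the KKT conditions would make $\psi$ an eigenvector of $H_n$. The eigenvalue $2+\kappa\bar\omega^nz$ would be real, which places $z$ on a mirror. This contradiction proves item 4. ∎

## B Margin Monotonicity and KKT Conditions

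In this section we prove Theorem 4.2. We write $x_t=\hat\theta_t$ and $\tau_t=\rho_t^{-L}$. The letters $C$ and $c$ denote positive constants independent of time.

### B.1 Key Lemmas

Let $\mathcal A=\{\frac12\le\|x\|\le\frac32\}$. The $f_n$ are bounded and $\mathcal C^2$. So we can fix $B\ge1$ that bounds $\|\nabla q_n\|$, $\|\nabla f_n\|$ and the Lipschitz constant of $\nabla f_n$ on $\mathcal A$, and such that for all $x\in\mathcal A$ and $w\ne0$,

$$|f_n(w)-f_n(x)|\le B\|w-x\|,\qquad|f_n(w)-f_n(x)-\langle\nabla f_n(x),w-x\rangle|\le B\|w-x\|^2.$$

Let $F_\tau=-\tau\log\sum_ne^{-f_n/\tau}$ and $F_0=\bar\gamma$. Then $F_\tau$ is non-increasing in $\tau$, $0\le F_0-F_\tau\le\tau\log N$, and $\tilde\gamma(\theta_t)=F_{\tau_t}(x_t)$.

As a function of $(f_n)$, $F_\tau$ is concave, and its supergradients are probability vectors. Hence

$$F_\tau(w)\le F_\tau(x)+\langle\xi,w-x\rangle+B\|w-x\|^2,\tag{9}$$

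where $\xi=\nabla F_\tau(x)$ if $\tau>0$, and $\xi$ is any element of $\partial\bar\gamma(x)$ if $\tau=0$.

If $B\alpha_t\le\frac12$, normalizing (1) gives

$$x_{t+1}=x_t+\alpha_tg_t+O(\alpha_t^2),\qquad g_t:=\sum_np_n\nabla f_n(x_t)=\nabla F_{\tau_t}(x_t).\tag{10}$$

Combining (9) and (10), there is a constant $C_0$ depending only on $B$ such that for all $w\in\mathcal A$,

$$\|w-x_{t+1}\|^2\le(1+2B\alpha_t)\|w-x_t\|^2-2\alpha_t\big(F_{\tau_t}(w)-F_{\tau_t}(x_t)\big)+C_0\alpha_t^2.\tag{11}$$

For a unit vector $x$ and $0<\lambda\le\lambda_0:=1/(4B)$, define

$$G_{\tau,\lambda}(x)=\max_{w\ne0}\Big\{F_\tau(w)-\frac{\|w-x\|^2}{2\lambda}\Big\}.$$

Comparison with $w=x$ shows that the maximum is attained within distance $2B\lambda\le\frac12$ of $x$.

**Lemma B.1.** *We have $0\le G_{\tau,\lambda}-F_\tau\le B^2\lambda/2$. If $\lambda'\le\lambda$, then $G_{\tau,\lambda}-G_{\tau,\lambda'}\le4B^2(\lambda-\lambda')$.*

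*Proof.* The first claim follows from $Br-r^2/(2\lambda)\le B^2\lambda/2$. It implies the second when $\lambda'\le\lambda/2$. Otherwise, test $G_{\tau,\lambda'}$ with a maximizer for $\lambda$. The difference is at most $2B^2\lambda^2(1/\lambda'-1/\lambda)\le4B^2(\lambda-\lambda')$. ∎

**Lemma B.2.** *Suppose $B\alpha_t\le\frac12$, and let $w$ be a maximizer in $G_{\tau_t,\lambda}(x_t)$. Then*

$$G_{\tau_t,\lambda}(x_{t+1})\ge G_{\tau_t,\lambda}(x_t)+\frac{\alpha_t\|w-x_t\|^2}{4\lambda^2}-\frac{C_0\alpha_t^2}{2\lambda}.$$

*The same holds for $G_{0,\lambda}$ and its maximizer, with the additional term $-\alpha_t\tau_t(\log N)/\lambda$.*

*Proof.* Maximality gives $F_{\tau_t}(w)-F_{\tau_t}(x_t)\ge\|w-x_t\|^2/(2\lambda)$. By (11) and $2B\le1/(2\lambda)$,

$$\|w-x_{t+1}\|^2\le\Big(1-\frac{\alpha_t}{2\lambda}\Big)\|w-x_t\|^2+C_0\alpha_t^2.$$

Now test the maximum at $x_{t+1}$ with $w$. For the second claim, replacing $F_{\tau_t}$ by $F_0$ in (11) costs at most $2\alpha_t\tau_t\log N$. ∎

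### B.2 Proof for Items 1 and 2

Let $\gamma_0=\tilde\gamma(\theta_{t_0})>0$, and set

$$K=4B^2+\frac{4C_0}{L\gamma_0},\qquad\lambda_*=\min\Big\{\lambda_0,\frac{\gamma_0}{2K}\Big\}.$$

Write $\ell_t=\lambda(\rho_t)$, so that $\hat\gamma(\theta_t)=G_{\tau_t,\ell_t}(x_t)-K\ell_t$. Lemma B.1 gives $\tilde\gamma-K\lambda(\rho)\le\hat\gamma\le\tilde\gamma$ for $\rho\ge\rho_{t_0}$. This proves the approximation claim and shows that $\hat\gamma(\theta_{t_0})\ge\gamma_0/2$.

Suppose inductively that $\rho_t\ge\rho_{t_0}$ and $\hat\gamma(\theta_t)\ge\gamma_0/2$. Then $\alpha_t\le\mu(\log\rho_t)\le\ell_t^2$, so $B\alpha_t\le\frac12$. Euler's identity gives

$$\Big\langle x_t,\sum_np_n\nabla q_n(x_t)\Big\rangle\ge L\bar\gamma(x_t)\ge L\gamma_0/2.$$

Hence (1) implies

$$\frac{L\gamma_0}4\alpha_t\le\log\frac{\rho_{t+1}}{\rho_t}\le B\alpha_t\le\frac12.\tag{12}$$

Since $\mu$ is non-increasing,

$$\ell_t^2-\ell_{t+1}^2=\int_{\log\rho_t-1}^{\log\rho_{t+1}-1}\mu(s)\,ds\ \ge\ \frac{L\gamma_0}4\,\alpha_t\,\mu(\log\rho_t).\tag{13}$$

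It follows that $C_0\alpha_t^2/(2\ell_t)\le\frac{4C_0}{L\gamma_0}(\ell_t-\ell_{t+1})$. Using $\tau_{t+1}\le\tau_t$ and Lemmas B.1 and B.2,

$$G_{\tau_{t+1},\ell_{t+1}}(x_{t+1})\ge G_{\tau_t,\ell_t}(x_{t+1})-4B^2(\ell_t-\ell_{t+1})\ge G_{\tau_t,\ell_t}(x_t)-K(\ell_t-\ell_{t+1}).$$

This is $\hat\gamma(\theta_{t+1})\ge\hat\gamma(\theta_t)$, which closes the induction.

Item 2 follows from (12), because $\tilde\gamma(\theta_t)$ stays between two positive constants. ∎

### B.3 Proof for Item 3

Put $e_t=\mu(\log\rho_t)+\sqrt{\tau_t}$. This sequence is non-increasing, tends to zero, and bounds $\alpha_t$.

The integral comparison in (13) applies to any positive non-increasing function of $\log\rho$. It gives

$$\sum_t\alpha_te_t<\infty,\qquad\text{and}\qquad\sum_t\alpha_t\sqrt{e_t}<\infty\ \text{ if }\int_0^\infty\!\sqrt\mu<\infty.\tag{14}$$

From now on let $G=G_{0,\lambda_0}$. A maximizer $w$ in $G(x)$ satisfies the first-order condition

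$$(w-x)/\lambda_0\in\partial\bar\gamma(w).\tag{15}$$

Let $w$ and $w'$ be maximizers for $x$ and $x'$. Adding the two instances of (9) based at $w$ and $w'$ gives

$$\|w-w'\|^2-\langle x-x',w-w'\rangle\le2B\lambda_0\|w-w'\|^2.$$

So $\|w-w'\|\le2\|x-x'\|$. The maximizer $w(x)$ is therefore unique, and $D(x):=\|w(x)-x\|$ is $3$-Lipschitz.

By Lemma B.2,

$$G(x_{t+1})\ge G(x_t)+4B^2\alpha_tD(x_t)^2-C\alpha_te_t.$$

Since $G$ is bounded, (14) shows that $G(x_t)$ has a limit $\gamma_\infty$ and that $\sum_t\alpha_tD(x_t)^2<\infty$.

Each step changes $D$ by $O(\alpha_t)$. So whenever $D(x_t)\ge2\varepsilon$, the value stays at least $\varepsilon$ over steps whose $\alpha$'s sum to at least $c\varepsilon$. The series converges, so this cannot happen at arbitrarily late times. Thus $D(x_t)\to0$.

By (15), $0\in\partial\bar\gamma(x)$ at every limit direction $x$. Moreover $\bar\gamma(x)=\gamma_\infty\ge\gamma_0/2$, so $x$ is a KKT direction. ∎

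## C Directional Convergence

In this section we prove Theorem 4.3, with the notation of Appendix B.

We use the non-smooth Łojasiewicz inequality of Bolte et al. (2007), applied to the semialgebraic function $-\bar\gamma$ and made uniform by compactness. It provides $\beta\in(1,2]$ such that

$$|\bar\gamma(w)-\gamma_\infty|\le C\|\xi\|^\beta\qquad\text{for all }\xi\in\partial\bar\gamma(w),\tag{16}$$

whenever $w\in\mathcal A$ and $\bar\gamma(w)$ is close enough to $\gamma_\infty$.

### C.1 The Ascent Flow of the Margin

The map $\partial\bar\gamma$ is upper semicontinuous with compact convex values. So the inclusion $\dot\phi\in\partial\bar\gamma(\phi)$ has a local solution from every unit vector (Aubin and Cellina, 1984). Since $\nabla f_n(x)\perp x$, the solution stays on the sphere, exists for all times, and is $B$-Lipschitz.

**Lemma C.1.** *For almost every $s$, $\frac d{ds}G(\phi(s))\ge4B^2D(\phi(s))^2$. For $0\le s\le s'\le2$,*

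$$\|\phi(s')-\phi(s)\|+D(\phi(s'))\le C\,D(\phi(s)).$$

*Proof.* For fixed $w$, (9) gives

$$\tfrac d{ds}\|w-\phi\|^2\le2B\|w-\phi\|^2-2\big(\bar\gamma(w)-\bar\gamma(\phi)\big).\tag{17}$$

Take $w=w(\phi(s))$ and $D=D(\phi(s))$. The function $\bar\gamma(w)-\|w-\phi(\cdot)\|^2/(2\lambda_0)$ touches $G\circ\phi$ from below at $s$. Also $\bar\gamma(w)-\bar\gamma(\phi(s))\ge D^2/(2\lambda_0)$. With (17), this proves the first claim.

At later times, maximality of $w$ gives

$$\bar\gamma(w)-\bar\gamma(\phi(s'))\ge-\frac{\|\phi(s')-\phi(s)\|^2}{2\lambda_0}\ge-\frac{\|w-\phi(s')\|^2+D^2}{\lambda_0}.$$

By (17) and Grönwall's inequality, $\|w-\phi(s')\|\le CD$. The second claim follows from the triangle inequality and the Lipschitz continuity of $D(\cdot)$. ∎

### C.2 Tracking the Flow

Choose times $t_0\le t_1<t_2<\cdots$ with $T_j:=S_{t_{j+1}}-S_{t_j}\in[1,2]$. On block $j$, let $x(s)$, $s\in[0,T_j]$, interpolate the iterates linearly, giving step $t$ the duration $\alpha_t$. Let $\phi_j$ be a flow started at $x_{t_j}$.

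**Lemma C.2.** *For all large $j$, $\sup_s\|x(s)-\phi_j(s)\|\le C\sqrt{e_{t_j}}$. If LICQ holds at every limit direction, the bound improves to $Ce_{t_j}$.*

*Proof.* Write $e=e_{t_j}$, $\phi=\phi_j$ and $\delta=x-\phi$.

**The General Bound.** During step $t$, call $n$ *live* if $f_n(x_t)\le\bar\gamma(x_t)+\sqrt{\tau_t}$. Any other sample has $p_n\le\exp(-1/\sqrt{\tau_t})\le\sqrt{\tau_t}\le e$.

At almost every time, $\dot\phi=\sum_m\pi_m\nabla f_m(\phi)$ for a probability vector $\pi$ supported on the samples active at $\phi$. Put $a_{nm}=\nabla f_n(\phi)-\nabla f_m(\phi)$. By (10),

$$\dot\delta=\sum_{n\text{ live}}\ \sum_{m\text{ active}}p_n\pi_m\,a_{nm}+O(\|\delta\|+e).\tag{18}$$

For each pair in this sum, $(f_n-f_m)(x)\le Ce$ and $(f_n-f_m)(\phi)\ge0$. Taylor expansion at $\phi$ gives

$$\langle a_{nm},\delta\rangle\le Ce+2B\|\delta\|^2.$$

Hence $\frac d{ds}\|\delta\|^2\le C(e+\|\delta\|^2)$. Since $\delta(0)=0$, we get $\|\delta\|^2\le Ce$. This proves the first claim, and it shows that every pair in (18) satisfies

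$$\langle a_{nm},\delta\rangle\le C_1e.\tag{19}$$

**Localization.** Assume LICQ. At a limit direction $x^*$ with active set $I$, the vectors $\nabla f_n=\nabla q_n-L\gamma_\infty x^*$, $n\in I$, are affinely independent. This persists on a small closed ball around $x^*$, on which we may also assume $f_n>\bar\gamma$ for all $n\notin I$.

The set of limit directions is compact, so finitely many of these balls cover it even after their radii are halved. By Lemma C.1, the general bound and $D(x_t)\to0$, the diameter of both curves on block $j$ tends to zero. So for large $j$, both curves lie in one of the balls, and all live or active samples belong to its set $I$. The constants below can be chosen uniformly over the finitely many balls.

**A Norm Adapted to the Samples.** For a partition $P$ of $I$, let $Q_P=Q_P(\phi)$ be the orthogonal projection onto the orthogonal complement of

$$\operatorname{span}\{a_{nm}:n,m\text{ in the same class of }P\}.$$

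By affine independence, this span has constant dimension $k(P)=|I|-|P|$, so $Q_P$ is a $\mathcal C^1$ function of $\phi$. There is also $\varsigma>0$ such that $\|Q_Pa_{nm}\|\ge\varsigma$ whenever $n$ and $m$ are in different classes.

Set $\varepsilon_0=0$ and $\varepsilon_k=M^{k-N}$ for $1\le k\le N$. Take $M>1$ so large that

$$c_1:=\min_{0\le k<N}\Big\{\varsigma\sqrt{(\varepsilon_{k+1}-\varepsilon_k)/2}-2B\sqrt{\varepsilon_k}\Big\}>0.$$

Define

$$W=\max_P\,(1+\varepsilon_{k(P)})\,\|Q_P\delta\|^2.$$

Then $\|\delta\|^2\le W\le2\|\delta\|^2$, where the lower bound comes from the partition into singletons.

Let $P$ attain the maximum, and put $k=k(P)$ and $v=Q_P\delta$. From $W\ge\|\delta\|^2$ we get

$$\|\delta-v\|\le\sqrt{\varepsilon_k}\,\|v\|,\qquad\|v\|\ge\|\delta\|/\sqrt2.$$

Suppose $\langle a,v\rangle>0$ for some $a=a_{nm}$ appearing in (18). Then $n$ and $m$ lie in different classes. Merging these classes gives a partition $P'$ with

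$$\|Q_{P'}\delta\|^2=\|v\|^2-\langle a,v\rangle^2/\|Q_Pa\|^2.$$

Maximality of $P$ against $P'$ forces $\langle a,v\rangle\ge\varsigma\sqrt{(\varepsilon_{k+1}-\varepsilon_k)/2}\,\|v\|$. Since $\|a\|\le2B$,

$$\langle a,\delta\rangle\ge\langle a,v\rangle-2B\|\delta-v\|\ge c_1\|\delta\|/\sqrt2.$$

By (19), this is impossible when $\|\delta\|>C_2e$, where $C_2=\sqrt2C_1/c_1$.

So whenever $\|\delta\|>C_2e$, every term of the sum in (18) has nonpositive inner product with $v$. The function $W$ is Lipschitz in $s$, and almost everywhere its derivative equals that of any maximizing term. Thus, almost everywhere on the set where $W>2C_2^2e^2$,

$$\dot W=(1+\varepsilon_k)\big(2\langle v,\dot\delta\rangle+\langle\delta,\dot Q_P\delta\rangle\big)\le C(\|\delta\|^2+e\|\delta\|)\le CW.$$

Since $W(0)=0$ and $T_j\le2$, Grönwall's inequality gives $W\le Ce^2$. ∎

### C.3 Summing the Errors

**Lemma C.3.** *Let $V_j$ be bounded, $b_j\ge0$, and $r_j>0$ non-increasing and summable. Suppose that for some $A>0$ and $\beta>1$,*

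$$V_{j+1}-V_j\ge b_j^2-r_j^2,\qquad|V_{j+1}|+b_j^2\le Ab_j^\beta.$$

*Then $\sum_jb_j<\infty$.*

*Proof.* Define

$$\Psi(V,r)=\int_0^V\frac{dy}{\max\{(|y|/A)^{1/\beta},\,r\}}.$$

Since $\beta>1$, this is bounded for bounded $V$, uniformly in $r$.

If $b_j\ge2r_j$, the interval $[V_j,V_{j+1}]$ contains $[V_{j+1}-\frac34b_j^2,V_{j+1}]$. On the latter interval, the integrand for $r=r_j$ is at least $1/b_j$. If $b_j<2r_j$, use $V_{j+1}\ge V_j-r_j^2$ and the upper bound $1/r_j$ on the integrand. In both cases,

$$\Psi(V_{j+1},r_j)-\Psi(V_j,r_j)\ge\tfrac34b_j-\tfrac52r_j.$$

The integrand depends on $r$ only where $|y|\le Ar^\beta$, so $|\partial_r\Psi|\le Ar^{\beta-2}$. The total effect of replacing each $r_j$ by $r_{j+1}$ is therefore at most $\int_0^{r_1}Ar^{\beta-2}\,dr<\infty$. Summing over $j$ proves the lemma. ∎

### C.4 Proof for Theorem 4.3

Let $r_j$ be the bound from Lemma C.2, namely $Ce_{t_j}$ in case (a) and $C\sqrt{e_{t_j}}$ in case (b). It is non-increasing. Comparing $r_{j+1}$ with the terms of (14) in block $j$, whose $\alpha$'s sum to at least one, shows that $\sum_jr_j<\infty$.

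Put

$$V_j=G(x_{t_j})-\gamma_\infty,\qquad D_j=\min_{0\le s\le T_j}D(\phi_j(s)),\qquad b_j=D_j+r_j.$$

By Lemma C.1, the endpoint $y=\phi_j(T_j)$ satisfies $G(y)\ge G(x_{t_j})+4D_j^2$ and $D(y)\le CD_j$. By Lemma C.2, $\|x_{t_{j+1}}-y\|\le r_j$. Testing $G(x_{t_{j+1}})$ with $w(y)$ gives

$$V_{j+1}\ge V_j+4D_j^2-C(D_jr_j+r_j^2)\ge V_j+b_j^2-C'r_j^2.$$

Since $D$ is Lipschitz, we also have $D(x_{t_{j+1}})\le Cb_j$. Let $w=w(x_{t_{j+1}})$. For large $j$, (15) and (16) give

$$|V_{j+1}|\le|\bar\gamma(w)-\gamma_\infty|+\frac{D(x_{t_{j+1}})^2}{2\lambda_0}\le Cb_j^\beta.$$

The $b_j$ are bounded and $\beta\le2$, so $b_j^2\le Cb_j^\beta$ as well. Lemma C.3, with $\sqrt{C'}\,r_j$ in place of $r_j$, gives $\sum_jb_j<\infty$. Hence $\sum_jD(x_{t_j})<\infty$.

Finally, Lemmas C.1 and C.2 give

$$\|x_t-x_{t_j}\|\le CD(x_{t_j})+r_j\qquad\text{for }t_j\le t\le t_{j+1}.$$

These bounds are summable over $j$, so $(x_t)$ is a Cauchy sequence. ∎

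## D Proofs for the Other Results

**Proof for Corollary 4.4.** By (1), $\log\rho_t\le s_t:=\log\rho_{t_0}+B(S_t-S_{t_0})$. Let $\mu=\alpha_{t_0}$ on $(-\infty,s_{t_0}]$, and $\mu=\alpha_t$ on $(s_{t-1},s_t]$ for $t>t_0$. Then $\alpha_t\le\mu(\log\rho_t)$, and

$$\lambda(\rho_{t_0})^2\le\alpha_{t_0}+B\sum_{t\ge t_0}\alpha_t^2,\qquad\int_{s_{t_0}}^\infty\sqrt\mu\le B\sum_{t\ge t_0}\alpha_t^{3/2}.$$

So (S5′) holds when the sum of squares is small enough, and Theorems 4.2 and 4.3 apply. ∎

**Proof for Proposition 4.5.** The critical values of a semialgebraic $\mathcal C^1$ map form a null set, by the semialgebraic Sard theorem (Bochnak et al., 1998). Hence for almost every $c$ and every nonempty $I\subseteq[N]$, the vector $(1/c_n)_{n\in I}$ is a regular value of $(q_n)_{n\in I}$ on $\mathbb R^d\setminus\{0\}$.

Scale a direction of positive margin so that its active samples satisfy $c_nq_n=1$. Their gradients are then linearly independent, and by homogeneity this property does not depend on the scaling. ∎

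**Proof for Proposition 4.6.** Take a trapped trajectory from Appendix A, at a time after which $u^\top X_nv\ge\|\psi\|^2/2$ is guaranteed by Lemma A.1. Start the deep network there with all $c_i=1$. The $c_i$ remain equal; call their common value $c_t$. Use the learning rate $\eta_t=\alpha_t/(\mathcal L(\theta_t)\,c_t^{L-2})$.

The pair $(u,v)$ still obeys (2), and

$$c_{t+1}=c_t+\frac{\alpha_t}{c_t}\sum_np_n\,u^\top X_nv=c_t+\Theta\big(\alpha_t\|\psi_t\|^2/c_t\big).$$

Thus $c_t\ge1$, and the gaps between margins are only multiplied by $c_t^{L-2}\ge1$. The trap argument and the formula for the rotation hold unchanged, and the loss tends to zero.

Since $\|\psi_{t+1}\|-\|\psi_t\|=\Theta(\alpha_t\|\psi_t\|)$, we have

$$c_{t+1}^2-c_t^2=\Omega\big(\|\psi_{t+1}\|^2-\|\psi_t\|^2\big).$$

So $c_t=\Omega(\|\psi_t\|)$. In turn, $c_{t+1}-c_t=O(\|\psi_{t+1}\|-\|\psi_t\|)$, and therefore $c_t\asymp\|\psi_t\|\asymp\rho_t$.

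The relative learning rate is $\alpha_t(\rho_t/c_t)^{L-2}=\Theta(\alpha_t)$. The block $(u,v)$ carries a share of the norm that is bounded below, so its rotation prevents convergence when $\alpha_t\to0$.

When $\alpha_t\not\to0$, the $(u,v)$ components of the KKT conditions would again make $\psi$ an eigenvector of the only active $H_n$. This was excluded in Appendix A.3. ∎
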